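# Power swaps for regret minimization in flexible demand scheduling: a short convergence proof for free step sizes and a counterexample for capped ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dong, Angeli, De Paola and Strbac schedule a flexible load under interval price uncertainty by repeated power swaps. Their main theorem asserts convergence to the schedules of minimal worst-case regret whenever each swap achieves a fixed fraction ε of the best available improvement. Their pseudocode leaves the amount of a swap free, whereas their detailed rule caps it at the first breakpoint of the regret. For free amounts, this article gives a one-page proof under the original assumptions, with the explicit rate $(1-\varepsilon/n)^k$ for $n$ time slots. For capped amounts, which is the literal reading of the theorem, the statement is false: one instance with twelve slots refutes it for every $\varepsilon\in(0,1]$. The short proof does cover capped amounts when the update map is upper semicontinuous, a property that the original proof asserts and that the instance violates.

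**KEYWORDS**

conformal decomposition, flexible demand, jamming, linear convergence, minimax regret

## 1 INTRODUCTION

An electric vehicle often has to fix its charging profile before prices are known. When only a price interval is available for each time slot, a profile can be judged by its worst-case regret, the largest excess of its cost over the best cost in hindsight. Dong et al. [1] minimize this quantity by moving power between two slots, or between one slot and a group of slots. Their Theorem 1 states that the iteration converges to the optimal set. Its proof, the only one known to us, combines three lemmas proved by case analysis (Appendices B–D of [1]) with an invariance principle for difference inclusions.

Several general techniques bear on this problem. The same objective arises in randomized minimax regret selection, which can be solved in polynomial time [2]. Sums of order statistics can be expressed through one threshold variable [3], a dualization that is standard for interval regret problems [4]. Vectors of a subspace split into sign-compatible elementary vectors [5], and separable convex functions are superadditive along such splittings [6]. These last two facts yield geometric progress for greedy augmentation [7,8], which is the closest precedent for our argument. They also underlie analyses of constrained coordinate descent [9,10]. Truncated steps, on the other hand, are a classical cause of convergence to nonoptimal points, known as jamming [11].

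The observation added here is that, once the threshold is treated as a variable, the elementary vectors of the regret problem are swaps of the kinds used in [1]. One decomposition then replaces the three lemmas. For free amounts, a contraction estimate also replaces the invariance principle.

The theorem itself needs a correction. Algorithm 1 of [1] admits any regret-reducing amount of power. Section 3.1 of [1] stops each swap where the slope of the regret first changes, and the text introducing Theorem 1 refers to this cap. **With the cap the theorem is false, so we do not prove it in that literal form.** We prove it for free amounts, with no additional assumption on the data, the initial schedule or ε. We also prove it for capped amounts under the semicontinuity property on which the original proof relies.

Section 2 sets up the model. Section 3 defines the swaps and contains the whole convergence proof. Section 4 gives the counterexample, and Section 5 collects the conclusions.

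## 2 PRELIMINARIES AND SETUP

### 2.1 Regret modeling

Let $\mathcal A$ be the set of the $n$ slots in which the device is available, each of unit length. The other slots play no role. The rated power is $P^r>0$ and the required energy is $E^r$. The feasible schedules form the set

$$\mathcal U=\Big\{u\in[0,P^r]^{\mathcal A}:\ \sum_t u(t)=E^r\Big\}.$$

The standing assumptions are those of [1].

**Assumption 1.** The set $\mathcal U$ is nonempty.

**Assumption 2.** $E^r=KP^r$ for an integer $K$.

We take $0<K<n$, since otherwise $\mathcal U$ is a single point. The price $\Pi(t)$ ranges over an interval $[\underline\Pi(t),\overline\Pi(t)]$ of width $d_t\ge0$, and the worst-case regret is

$$R(u)=\max_{\Pi}\ \max_{S\subseteq\mathcal A,\ |S|=K}\Big[\sum_t\Pi(t)u(t)-P^r\sum_{t\in S}\Pi(t)\Big].$$

For fixed $S$, the maximum is attained by the lower prices on $S$ and the upper prices elsewhere. Hence, as in [1],

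$$R(u)=\sum_t\overline\Pi(t)u(t)-\min_{|S|=K}\sum_{t\in S}Q_t(u),\qquad Q_t(u)=d_tu(t)+\underline\Pi(t)P^r. \tag{1}$$

In particular, $R$ is convex and piecewise linear. Write $R^*$ for its minimum on $\mathcal U$ and $\mathcal U^*$ for the set of minimizers. Let $L(u)$ be the $K$th smallest of the values $Q_t(u)$, and put $\partial L=\{t:Q_t(u)=L(u)\}$.

### 2.2 Regret with a threshold variable

Following [3], and writing $s_+=\max\{s,0\}$, define

$$\Phi(u,\lambda)=\sum_t\overline\Pi(t)u(t)-K\lambda+\sum_t\big(\lambda-Q_t(u)\big)_+ . \tag{2}$$

**Lemma 1.** *For $u\in\mathcal U$ and $\lambda\in\mathbb R$ we have $R(u)\le\Phi(u,\lambda)$, with equality at $\lambda=L(u)$.*

*Proof.* Let $S$ attain the minimum in (1). Then

$$\Phi(u,\lambda)-R(u)=\sum_t(\lambda-Q_t(u))_+-\sum_{t\in S}(\lambda-Q_t(u))\ge0 .$$

At $\lambda=L(u)$, the number $\lambda-Q_t(u)$ is nonnegative on $S$ and nonpositive outside $S$, so equality holds. ∎

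## 3 ITERATIVE OPTIMIZATION STRATEGY

### 3.1 Elementary power swaps

Let $e_t$ denote the unit vector of slot $t$. A *swap* is a vector, possibly zero, of one of the forms

$$v=\delta\,(e_i-e_j)\qquad\text{or}\qquad v=\theta\sum_{t\in S}\frac{e_t-e_j}{d_t}. \tag{3}$$

Here $\delta,\theta\in\mathbb R$, and the *group* $S\subseteq\mathcal A\setminus\{j\}$ is any set of slots with $d_t>0$. The first form is the $1\to1$ swap of [1]. The second is the one-to-many or many-to-one swap of [1], according to the sign of $\theta$. It shifts all the values $Q_t$, $t\in S$, equally. The *amount* of a swap is the total power it moves.

The two rules for the amount give two sets of successors of $u\in\mathcal U$.

- **Free amounts** (as in Algorithm 1 of [1]). The set $F_{\rm f}(u)$ consists of all $u+v\in\mathcal U$ such that $v$ is a swap and $R(u+v)\le R(u)$.
- **Capped amounts** (Equations (24)–(27) and (31)–(35) of [1]). In each swap direction, take the largest amount for which $u+v\in\mathcal U$ and $R$ is affine and nonincreasing on the segment from $u$ to $u+v$. The resulting points form $F_{\rm c}(u)$.

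There are finitely many swap directions, so $F_{\rm f}(u)$ is compact and $F_{\rm c}(u)$ is finite. For either choice of $F$, let

$$\Delta(u)=\max_{u'\in F(u)}\big[R(u)-R(u')\big],$$

written $\Delta_{\rm f}$ or $\Delta_{\rm c}$ when the choice matters. Given $\varepsilon\in(0,1]$, the iteration (37) of [1] is

$$u_{k+1}\in\tilde F(u_k),\qquad \tilde F(u)=\{u'\in F(u):R(u)-R(u')\ge\varepsilon\Delta(u)\}. \tag{4}$$

### 3.2 Optimality of the algorithm

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\varepsilon\in(0,1]$, and let $(u_k)$ be any solution of (4) with $u_0\in\mathcal U$.*

*(a) With free amounts, $\operatorname{dist}(u_k,\mathcal U^*)\to0$ and*

$$R(u_k)-R^*\le(1-\varepsilon/n)^k\,\big(R(u_0)-R^*\big).$$

*(b) With capped amounts, $\operatorname{dist}(u_k,\mathcal U^*)\to0$ provided that $\tilde F$ is upper semicontinuous at some accumulation point of $(u_k)$.*

The idea is to split the displacement from the current pair $(u,\lambda)$ to an optimal pair into $n$ swaps. Such displacements lie in the $n$-dimensional space

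$$V=\Big\{(v,\theta)\in\mathbb R^{\mathcal A}\times\mathbb R:\ \sum_tv(t)=0\Big\}.$$

A displacement $(v,\theta)$ changes $u(t)$ and $\lambda-Q_t(u)$ by, respectively,

$$v(t)\qquad\text{and}\qquad\theta-d_tv(t),\qquad t\in\mathcal A. \tag{5}$$

**Lemma 2.** *Every $g\in V$ is a sum of $n$ vectors $g^p=(v^p,\theta^p)\in V$ such that each $v^p$ is a swap, and each linear form in (5) is either nonnegative on all the $g^p$ or nonpositive on all of them.*

*Proof.* Define a cone $C\subseteq V$ by requiring each form in (5) to be nonnegative if it is nonnegative at $g$, and nonpositive otherwise. Then $g\in C$. The forms vanish simultaneously only at $0$, so $C$ contains no line.

By the theorems of Minkowski and Carathéodory [12, Sections 7.7 and 8.8], every point of a line-free polyhedral cone in dimension $n$ is a sum of at most $n$ vectors on its extreme rays. Since zero terms can be added, it suffices to show that $v$ is a swap whenever $(v,\theta)$ spans an extreme ray of $C$.

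Call a slot $t$ *pinned* if $v(t)=0$, or if $d_t>0$ and $v(t)=\theta/d_t$. Changing $v$ at an unpinned slot affects only forms that are nonzero at $(v,\theta)$. Hence, if two slots $i\ne j$ are unpinned, both vectors $(v\pm\eta(e_i-e_j),\theta)$ belong to $C$ for small $\eta>0$. By extremality they lie on the ray, so $v$ is a multiple of $e_i-e_j$.

Otherwise there is a slot $j$ such that all other slots are pinned. Since $\sum_tv(t)=0$, the vector $v$ then has the second form in (3), with $S=\{t\ne j:v(t)\ne0\}$. ∎

**Corollary 1.** *Every $u\in\mathcal U$ satisfies $\Delta_{\rm f}(u)\ge(R(u)-R^*)/n$. If $u\notin\mathcal U^*$, then also $\Delta_{\rm c}(u)>0$.*

*Proof.* Take $u^*\in\mathcal U^*$, put $z=(u,L(u))$, and apply Lemma 2 to $g=(u^*,L(u^*))-z$. By the sign condition, $u(t)+v^p(t)$ lies between $u(t)$ and $u^*(t)$. Thus $u+v^p\in\mathcal U$ for every $p$.

Let $\varphi$ be convex with $\varphi(0)=0$, and let $s_1,\dots,s_n$ be all nonnegative or all nonpositive, with sum $s$. Then $\sum_p\varphi(s_p)\le\varphi(s)$. This is trivial if $s=0$, and follows from $\varphi(s_p)\le(s_p/s)\varphi(s)$ otherwise. Apply it, for each $t$, to

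$$\varphi_t(s)=\big(L(u)-Q_t(u)+s\big)_+-\big(L(u)-Q_t(u)\big)_+,\qquad s_p=\theta^p-d_tv^p(t).$$

The remaining terms of (2) are linear, so

$$\sum_{p=1}^n\big[\Phi(z+g^p)-\Phi(z)\big]\le\Phi(z+g)-\Phi(z). \tag{6}$$

By Lemma 1, $\Phi(z)=R(u)$, $\Phi(z+g)=R^*$ and $\Phi(z+g^p)\ge R(u+v^p)$. Therefore

$$\sum_{p=1}^n\big[R(u)-R(u+v^p)\big]\ge R(u)-R^*,$$

and the largest term gives the first claim.

If this term is positive, convexity makes the initial slope of $R$ along $v^p$ negative. As $R$ is piecewise linear, the capped amount in that direction is positive, and so $\Delta_{\rm c}(u)>0$. ∎

*Proof of Theorem 1.* Since $\mathcal U$ is compact and $R$ is continuous, $R(u_k)\to R^*$ implies $\operatorname{dist}(u_k,\mathcal U^*)\to0$.

(a) By (4) and Corollary 1, $R(u_{k+1})-R^*\le(1-\varepsilon/n)(R(u_k)-R^*)$.

(b) Let $u_{k_i}\to\bar u$, with $\tilde F$ upper semicontinuous at $\bar u$. The values $R(u_k)$ are nonincreasing, so they tend to $R(\bar u)$. By semicontinuity, $u_{k_i+1}$ approaches the finite set $\tilde F(\bar u)$, on which $R\le R(\bar u)-\varepsilon\Delta_{\rm c}(\bar u)$. Hence $\Delta_{\rm c}(\bar u)=0$, and Corollary 1 gives $R(\bar u)=R^*$. ∎

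**Remark 1.** Part (a) uses only feasibility and the inequality $R(u_k)-R(u_{k+1})\ge\varepsilon\Delta_{\rm f}(u_k)$. It therefore also holds for larger families of moves, such as the group transfers in arbitrary proportions that Algorithm 1 of [1] allows. Moreover, a best free step can be executed with capped swaps alone, by repeating the capped swap in its direction while the regret strictly decreases. This ends after finitely many repetitions, because $R$ has finitely many breakpoints on a segment.

**Remark 2.** As in Corollary 1 of [1], a nonoptimal schedule has an improving swap that is $1\to1$ or has its group inside $\partial L$. To see this, apply Lemma 2 with $d_t$ replaced by $0$ for $t\notin\partial L$. For these slots $\varphi_t$ is linear near $0$, so (6) holds with $\eta g^p$ and $\eta g$ in place of $g^p$ and $g$, for small $\eta>0$. By convexity, its right side is then at most $\eta(R^*-R(u))<0$. Thus the stopping test is sound: a schedule that admits no such improving swap is optimal.

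## 4 EXAMPLES

This section shows that the proviso in Theorem 1(b) cannot be dropped.

**Proposition 1.** *There is an instance with $n=12$, $K=5$ and positive widths in which, for every $\varepsilon\in(0,1]$, iteration (4) with capped amounts has a solution converging to a nonoptimal schedule. If groups are also confined to $\partial L$, as in Appendix A of [1], the same holds for every $\varepsilon\in(0,1/2]$.*

Take $P^r=1$, $E^r=5$ and $G=\{5,\dots,12\}$. The table gives the prices and two families of feasible schedules, $x_a$ and $y_a$, for $0\le a\le1$.

| | Slots 1, 2 | Slot 3 | Slot 4 | Slots in $G$ |
|---|---|---|---|---|
| Price interval | $[0,1]$ | $[3,28/9]$ | $[3,28/9]$ | $[0,8]$ |
| $Q_t(u)$ | $u(t)$ | $3+u(3)/9$ | $3+u(4)/9$ | $8u(t)$ |
| $x_a(t)$ | $1-a/2$ | $0$ | $0$ | $(3+a)/8$ |
| $y_a(t)$ | $1-a/2$ | $0.9a$ | $0$ | $(3+0.1a)/8$ |

Passing to the complement $H$ of $S$ in (1) gives $R=15+f$, where

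$$f(u)=3u(3)+3u(4)+\max_{|H|=7}\sum_{t\in H}\big(Q_t(u)-3\big). \tag{7}$$

In particular, $f(x_a)=7a$ and $f(y_a)=3.4a$.

**Lemma 3.** *In this instance, let $u\in\mathcal U$ satisfy $Q_4(u)<Q_t(u)$ for all $t\in G$, and let $u'\in F_{\rm c}(u)$. Then $f(u')\ge0$. Moreover, for $0<a\le1$, we have $f(u')\ge3.4a$ if $u=x_a$, and $f(u')\ge0.7a$ if $u=y_a$.*

The verification is given in Appendix A.

*Proof of Proposition 1.* Let $0<a\le1$. From $x_a$, move an amount $\delta\le a$ from $G$ to slot 3, in equal shares. This is a feasible swap, and along it

$$f=3\delta+6(a-\delta)+\max\{a-\delta,\ \delta/9\}.$$

The slope is $-4$ up to $\delta=0.9a$, where it changes. The capped swap therefore ends at $y_a$.

From $y_a$, move power from slot 3 to slots 1 and 2, in equal shares. The slope is $-3$ until slot 3 is empty. This capped swap ends at $x_{a/10}$, where $f=0.7a$.

By Lemma 3, both steps are best capped swaps. Hence

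$$x_1,\ y_1,\ x_{1/10},\ y_{1/10},\ x_{1/100},\ \dots$$

solves (4) for every $\varepsilon\in(0,1]$. Its limit $x_0$ has regret $15$. However, by (7), the feasible schedule equal to $1$ on slots 1–4 and to $1/8$ on $G$ has regret $15+6+2/9-10=101/9<15$.

For the second claim, replace the first two entries of $x_a$ and $y_a$ by $1$ and $1-a$. In the second step, send all the power of slot 3 to slot 2. The amounts, the values of $f$ and the limit are unchanged. The first step has group $G=\partial L$, and the second is now a $1\to1$ swap. Each step removes more than half of $f$, while $\Delta_{\rm c}\le f$ at every iterate by Lemma 3. Confining the groups cannot increase $\Delta_{\rm c}$, so (4) holds for all $\varepsilon\le1/2$. ∎

**Remark 3.** The example locates the gap in [1], which is the assertion after its Equation (37) that $\tilde F$ is upper semicontinuous. Here $y_a\in\tilde F(x_a)$, and both schedules tend to $x_0$ as $a\to0$. Yet the finite set $\tilde F(x_0)$ does not contain $x_0$, because $\Delta_{\rm c}(x_0)>0$ by Corollary 1.

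## 5 CONCLUSION

The displacement from any feasible schedule to an optimal one splits into $n$ feasible swaps, and one of them closes at least a fraction $1/n$ of the regret gap. This proves the convergence theorem of [1], with a geometric rate, when amounts are free and all groups are admitted. The rate counts iterations and does not bound the work needed to select a swap.

When amounts are capped at the first breakpoint, a schedule with no improving swap is still optimal. An infinite run, however, can converge to a nonoptimal schedule even if it always takes the best swap.

## REFERENCES

1. Dong Z, Angeli D, De Paola A, Strbac G. An iterative algorithm for regret minimization in flexible demand scheduling problems. *Adv Control Appl.* 2021;3(4):e92.
2. Mastin A, Jaillet P, Chin S. Randomized minmax regret for combinatorial optimization under uncertainty. arXiv:1401.7043; 2014.
3. Ogryczak W, Tamir A. Minimizing the sum of the k largest functions in linear time. *Inf Process Lett.* 2003;85(3):117-122.
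4. Goerigk M, Khosravi M. Benchmarking problems for robust discrete optimization. arXiv:2201.04985; 2022. Section 4.1.
5. Rockafellar RT. The elementary vectors of a subspace of $\mathbb R^N$. In: *Combinatorial Mathematics and Its Applications.* University of North Carolina Press; 1969:104-127.
6. Murota K, Saito H, Weismantel R. Optimality criterion for a class of nonlinear integer programs. *Oper Res Lett.* 2004;32(5):468-472.
7. Hemmecke R, Onn S, Weismantel R. A polynomial oracle-time algorithm for convex integer minimization. *Math Program.* 2011;126:97-117.
8. De Loera JA, Hemmecke R, Lee J. On augmentation algorithms for linear and integer-linear programming: from Edmonds–Karp to Bland and beyond. *SIAM J Optim.* 2015;25(4):2494-2511.
9. Tseng P, Yun S. Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization. *J Optim Theory Appl.* 2009;140:513-535.
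10. Ramesh AV, Mishkin A, Schmidt M, Zhou Y, Lavington JW, She J. Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169; 2023.
11. Wolfe P. On the convergence of gradient methods under constraint. *IBM J Res Dev.* 1972;16(4):407-411.
12. Schrijver A. *Theory of Linear and Integer Programming.* Wiley; 1986.

## APPENDIX A. PROOF OF LEMMA 3

This appendix is needed only for the counterexample.

Choose a set $H$ attaining the maximum in (7) at the midpoint of $u$ and $u'$. Let $f_H$ be the affine function obtained by fixing this $H$ in (7). Because the swap is capped, $f-f_H$ is affine on the segment from $u$ to $u'$. It is nonnegative and vanishes at the midpoint, so it vanishes throughout. Thus $H$ carries the seven largest $Q$ values at both $u$ and $u'$.

At $u$, the eight slots of $G$ have larger $Q$ values than slot 4, so $4\notin H$. It follows that $Q_t(u')\ge Q_4(u')\ge3$ for all $t\in H$. Hence **every term of (7) is nonnegative at $u'$**, which proves the first claim.

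For the other two claims, note that in any swap at most one slot loses power or exactly one slot gains it.

**Swaps from $x_a$.** Here $H\subset G$. If at most one slot loses power, six of the terms indexed by $H$ remain at least $a$, and $f(u')\ge6a$.

Otherwise a single slot $j$ gains an amount $\delta$. Let $m\le\delta$ be the net power removed from $G$. The mean of $Q_t(u')-3$ over $G$ is $a-m$, so the sum over $H$ is at least $7(a-m)$.

- If $j\in G$, then $m\le0$, and $f(u')\ge7a$.
- If $j\in\{1,2\}$, feasibility gives $m\le\delta\le a/2$, and $f(u')\ge3.5a$.
- If $j\in\{3,4\}$, then $j\notin H$, so each term indexed by $H$ is at least $Q_j(u')-3=\delta/9$. Hence $f(u')\ge3\delta+7\max\{a-\delta,\delta/9\}$. The right side is smallest at $\delta=0.9a$, where it equals $3.4a$.

**Swaps from $y_a$.** If no slot of $G$ loses power, the seven largest $Q$ values remain at least $3+0.1a$, so $f(u')\ge0.7a$. If $u'(3)+u'(4)\ge0.4a$, then $f(u')\ge1.2a$.

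In the remaining case, some slot of $G$ loses power and slot 3 loses more than $a/2$. A single slot $j\ne3$ therefore receives all the power moved, which exceeds $a/2$. It is not slot 1 or 2, each of which has room for only $a/2$. It is not slot 4, since that would give $u'(3)+u'(4)\ge0.9a$. Thus $j\in G$ and $Q_j(u')-3>4a$. As $H$ contains a slot with the largest $Q$ value, $f(u')>4a$. ∎
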